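\documentclass[aps,pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Size-Independent Fidelity Bounds for Quantum Tomography with Random Local Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang \textit{et al.} proved that the Kullback-Leibler divergence between the outcomes of random local measurements bounds the distance between two states of $N$ qudits, with a constant that decays exponentially in $N$. We show that for pure states the size $N$ can be replaced by a mixing length of the target. For injective matrix product states and outputs of constant-depth circuits on a chain, the divergence from \emph{every} other pure state is then at least a size-independent multiple of the infidelity. The bound holds for every informationally complete rank-one measurement of single qudits. It implies that maximum likelihood over matrix product states of bond dimension $D$ learns these targets to infidelity $\epsilon$ from $\mathcal O(ND^2\epsilon^{-1}\log(ND/\epsilon))$ replicas. This improves the known quadratic dependence on $N$, and is optimal in $N$ and $\epsilon$ up to the logarithm, even among collective measurements.
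\end{abstract}

\maketitle

\section{Introduction}

Quantum processors now entangle far more qudits than can be characterized amplitude by amplitude. Quantum state tomography (QST) at this scale needs a compact model of the state, and should demand little more of the device than single-qudit rotations and readout. Wang \textit{et al.}~\cite{wang} proposed a scheme of this kind: each replica is measured once in a random product basis, and a matrix product state (MPS) is fitted by maximum likelihood. They proved that the Kullback-Leibler (KL) divergence between the outcome distributions of a target $\sigma$ and a model $\tilde\rho$ obeys
\begin{equation}\label{eq:old}
D_{\rm KL}(\PP[\sigma]\|\PP[\tilde\rho])\ge c_N\|\sigma-\tilde\rho\|_2^4
\end{equation}
with an unspecified $c_N>0$. Their simulations suggested much more, namely that about $N/\epsilon$ replicas give infidelity $\epsilon$. Equation~(\ref{eq:old}) cannot explain this, since $c_N$ is exponentially small and the right side is quadratic in $\epsilon$ for pure states.

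For unrestricted states, explicit exponential constants follow from Ref.~\cite{lw}, and $\tilde{\mathcal O}(2^N/\epsilon)$ Pauli measurements learn any pure state of qubits~\cite{grewal}. Polynomial guarantees for MPS go back to reconstruction from local marginals~\cite{cramer}. The best finite-sample guarantee for random single-qubit measurements that we know is due to Tang \textit{et al.}~\cite{tang}. They reach squared Frobenius error $\epsilon$ with $\mathcal O(N^2\epsilon^{-1}\log N)$ replicas, prove a lower bound $\Omega(N/\epsilon)$, and conjecture that further training improves the dependence on $N$. Nearly linear bounds are known for measurements that entangle the whole chain~\cite{qin}. For likelihood with local measurements, the evidence consists of a large-sample analysis~\cite{teng} and numerically evaluated Cram\'er-Rao bounds~\cite{jameson}. Related results on certification treat Haar-typical targets or let the measurement depend on a known target~\cite{hps,gho,cls}.

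This leaves a basic question. Do random local bases, chosen with no knowledge of the target, reveal a fixed fraction of the \emph{global} infidelity, however long the chain is?

We show that they do for pure states, provided the target has a finite mixing length. Nothing but purity is required of the competing state. This gives Eq.~(\ref{eq:old}) with a constant independent of $N$ and with the optimal exponent $2$ in place of $4$. For these targets it proves the linear scaling observed in Ref.~\cite{wang}, and closes the gap of Ref.~\cite{tang}, up to a logarithm. In the language of phase retrieval it is a stability theorem at a fixed signal, of the type recently obtained for the Gaussian in Fock space~\cite{fock}.

The results are stated in Sec.~\ref{s2} and applied to typical states in Sec.~\ref{s3}, where we also show that they are nearly sharp. The proofs of the theorems are in the appendices.

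\section{Procedure}\label{s2}

The target is a pure state $\sigma=|\psi\ra\la\psi|$ on a chain of $N$ qudits of dimension $q\ge2$. The infidelity of a model $\tilde\rho$ is $\epsilon=1-\la\psi|\tilde\rho|\psi\ra$.

\subsection{Measurement}

Every site is measured with the same rank-one measurement, given by unit vectors $|x\ra$ and a finite measure with $\int|x\ra\la x|\dd x=1$. We assume that it is informationally complete: $\la x|O|x\ra=0$ almost everywhere only if $O=0$. Spin measurements along uniformly random directions have this property for every spin~\cite[Appendix A]{wang}, and so do random Pauli measurements. The outcome string has density $\PP[\rho](x)=\la x|\rho|x\ra$, where $|x\ra=\bigotimes_i|x_i\ra$.

For two densities we use the total variation distance $\delta=\frac12\int|P-Q|$ and the squared Hellinger distance $\HH=1-\int\sqrt{PQ}$. They satisfy $\HH\le\delta$ and $\delta^2\le2\HH\le D_{\rm KL}$.

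Let $1\le\ell\le N$. We call $\psi$ \emph{$\ell$-mixing} if, for every interval $B$ of $\ell$ sites, the possibly empty regions $X$ and $Y$ on its two sides satisfy
\begin{equation}\label{eq:mix}
0.9\,\sigma_X\otimes\sigma_Y\le\sigma_{XY}\le1.1\,\sigma_X\otimes\sigma_Y .
\end{equation}
Every pure state is $N$-mixing. Comparing ranks in Eq.~(\ref{eq:mix}) shows that an $\ell$-mixing state is an MPS of bond dimension at most $q^\ell$. We assume neither translation invariance nor a lower bound on the Schmidt coefficients.

\begin{theorem}\label{thm:main}
There is a number $b>1$, depending only on the single-site measurement, such that the following holds for all $N$ and all $\ell$-mixing targets. Write $\HH=\HH(\PP[\sigma],\PP[\tilde\rho])$.

(a) For every pure state $\tilde\rho=|\phi\ra\la\phi|$,
\begin{equation}
D_{\rm KL}(\PP[\sigma]\|\PP[\tilde\rho])\ge2\HH\ge b^{-\ell}\epsilon .
\end{equation}

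(b) For every mixed state $\tilde\rho$,
\begin{equation}
D_{\rm KL}(\PP[\sigma]\|\PP[\tilde\rho])\ge2\HH\ge b^{-\ell}\epsilon^2/N .
\end{equation}
\end{theorem}

To compare with Eq.~(\ref{eq:old}), note that $\|\sigma-\tilde\rho\|_2^2\le2\epsilon$, with equality for pure states. Every quantum measurement has $\HH\le1-|\la\psi|\phi\ra|\le\epsilon$. So for fixed $\ell$, random local bases separate $\psi$ from all pure states within a constant factor of the best entangled measurement.

The factor $1/N$ in (b) cannot be removed (Sec.~\ref{sec:robust}), so the proof of (a) must use purity in an essential way. We imagine that a sparse, adaptively chosen set $T$ of short intervals is left unmeasured. On these intervals we apply $\prod_{j\in T}(1+wa_j)$, where each $a_j$ annihilates $\psi$. The target is unchanged, whereas the norm of a distant pure state grows on average over the phase of $w$. We show that the squared norm is the mean of a \emph{bounded} function of the actual outcomes, which separates the two distributions. A martingale argument then makes the bound linear in $\epsilon$. The adaptivity occurs only in this analysis.

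\subsection{Training}

Given a dataset $\mathcal V$ of independent outcomes, the cost function of Ref.~\cite{wang} is
\begin{equation}
\mathcal L(\phi)=-\frac1{|\mathcal V|}\sum_{x\in\mathcal V}\ln|\la x|\phi\ra|^2 .
\end{equation}
Let $\mathcal M_D$ be the set of normalized open-boundary MPS of bond dimension at most $D$.

\begin{theorem}\label{thm:mle}
Let $\psi$ be $\ell$-mixing, let $\epsilon_0,p\in(0,1)$, and suppose
\begin{equation}
|\mathcal V|\ge\frac{4b^\ell}{\epsilon_0}\Big[2NqD^2\ln\frac{41NqDb^\ell}{\epsilon_0}+\ln\frac1p\Big].
\end{equation}
With probability at least $1-p$, every $\phi\in\mathcal M_D$ with $\mathcal L(\phi)\le\mathcal L(\psi)+b^{-\ell}\epsilon_0/4$ has infidelity at most $\epsilon_0$.
\end{theorem}

If $\psi\in\mathcal M_D$, this covers every minimizer of the cost and every sufficiently good approximate minimizer. The trained MPS need not be mixing, and no warm start is assumed. The theorem counts replicas and does not bound the time needed for training.

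\section{Tests on Typical States}\label{s3}

\subsection{Efficiency}

A nearest-neighbor circuit of depth $r$ acting on a product state gives $\sigma_{XY}=\sigma_X\otimes\sigma_Y$ once $|B|\ge2r$, because the two backward light cones are disjoint. This includes the cluster and dimer states simulated in Ref.~\cite{wang}.

Next consider an open chain built from one injective tensor, such as the AKLT tensor, with any nonzero boundary vectors. After normalization, the powers of its transfer matrix converge to a rank-one map formed from two positive definite fixed points~\cite{fnw,pvwc}. Equivalently, the Gram matrix of the map from the two bonds of $B$ to its physical space converges, as $|B|$ grows, to a positive definite product operator. Choose $\ell$ so that the Gram matrix is within factors $1\pm\frac1{50}$ of this limit. Then $\sigma_{XY}$ is within the same factors of a product operator. Taking partial traces shows that it is within factors $(51/49)^{\pm2}$ of $\sigma_X\otimes\sigma_Y$. Thus Eq.~(\ref{eq:mix}) holds with $\ell$ depending only on the tensor.

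For all these targets Theorem~\ref{thm:mle} requires $\mathcal O(N\epsilon_0^{-1}\log(N/\epsilon_0))$ replicas at fixed $D$. The standard Assouad argument shows that only the logarithm could be saved. Let $\epsilon_0\le1/20$. On each site choose at random one of two states with squared overlap $\e^{-\kappa}$, where $\kappa=40\epsilon_0/N$. The product is $1$-mixing. If an estimate has infidelity at most $\epsilon_0$, the nearest member of this family has infidelity at most $4\epsilon_0$ with the target, and so is wrong on at most $N/8$ sites. Success with probability $0.9$ therefore gives fewer than $N/4$ wrong sites on average. By the Helstrom bound, any collective measurement errs on each site with probability at least $\frac12(1-\sqrt{\kappa|\mathcal V|})$. Hence $|\mathcal V|>N/(160\epsilon_0)$.

\subsection{Robustness}\label{sec:robust}

Suppose the device prepares $\sigma'=(1-\zeta)\sigma+\zeta\rho'$ with arbitrary noise $\rho'$. Since $\sqrt\HH$ is a metric, Theorem~\ref{thm:main}(a) gives
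\begin{equation}
\epsilon\le4b^\ell\big[\HH(\PP[\sigma'],\PP[\tilde\rho])+\zeta\big]
\end{equation}
for every pure model. The effect of the noise on this bound does not grow with $N$.

The hypotheses of Theorem~\ref{thm:main} cannot be dropped. We give two examples for qubits measured along uniformly random directions.

First, the dependence on $\ell$ must be exponential. The states $(|0^\ell\ra\pm|1^\ell\ra)|0^{N-\ell}\ra/\sqrt2$ are orthogonal and $\ell$-mixing, yet
\[
\HH\le\delta\le\Big(\int|\la x|0\ra\la 1|x\ra|\,\dd x\Big)^\ell=(\pi/4)^\ell .
\]
The difficulty of learning this phase was noted in Ref.~\cite{jameson}.

Second, the dependence on $N$ in (b) is optimal up to a logarithm. Let $\psi=|0^N\ra$, and let $\tilde\rho$ have one flipped qubit at a uniformly random position, so that $\epsilon=1$. The likelihood ratio is the average $\bar Z$ of $N$ variables that, under $\PP[\sigma]$, are independent with mean one and $\Pr(Z_i>z)=(1+z)^{-2}$. Write $\bar Z-1=U+V$, where $U$ is the centered average of $\min(Z_i,N)$. Then $\EE U^2\le2\ln(1+N)/N$ and $\EE|V|\le2/N$. Using $(\sqrt z-1)^2\le\min\{(z-1)^2,|z-1|\}$ we get
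\[
2\HH\le4\,\EE U^2+2\,\EE|V|\le\frac{8\ln(1+N)+4}{N}.
\]

\section{Conclusion and Outlook}

For pure states on a chain, the loss incurred by measuring in random local bases is controlled by the mixing length of the target and not by the number of qudits. When that length is bounded, the Hellinger distance of the outcomes is equivalent to the trace distance, and likelihood training needs a nearly optimal number of replicas.

Two observations of Ref.~\cite{wang} remain unexplained. The W state does not have bounded mixing length. The quadratic law in the bond dimension of a random target also does not follow, because $\ell$ grows with that dimension. We have not optimized $b$, and the value given by the proof is large. Extensions to higher-dimensional lattices, and a guarantee on the training time, are natural next steps.

\onecolumngrid
\appendix

\section{Consequences of the Mixing Condition}\label{appA}

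\subsection{Symbols and remainders}

By informational completeness, the single-site map $\mathcal S(O)=\int\la x|O|x\ra\,|x\ra\la x|\,\dd x$ is invertible. The Hermitian operators $\mathcal S^{-1}(|x\ra\la x|)$ form the usual dual frame. Let $\Lambda_1\ge q$ bound their trace norms, and put $\Lambda=\Lambda_1^{12\ell}$. An operator $O$ on at most $12\ell$ sites has the \emph{symbol} $\hat O(x)=\Tr[O\bigotimes_i\mathcal S^{-1}(|x_i\ra\la x_i|)]$, which is real if $O$ is Hermitian and satisfies
\begin{equation}\label{eq:symbol}
O=\int\hat O(x)\,|x\ra\la x|\,\dd x,\qquad|\hat O(x)|\le\Lambda\|O\|.
\end{equation}
Throughout, $C\ge1$ denotes a number that may change from line to line and is at most $\Lambda$ raised to an absolute constant. For Theorem~\ref{thm:main} it therefore suffices to prove $\epsilon\le C\HH$ in case (a) and $\epsilon^2\le CN\HH$ in case (b).

Cut the chain into \emph{blocks} of between $\ell$ and $2\ell-1$ sites. A \emph{remainder} is a unit vector proportional to $\la v|\psi\ra$, where $v$ is any vector on the first several blocks, possibly none. A remainder of a remainder is again a remainder.

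Partial traces extend Eq.~(\ref{eq:mix}) to any nonempty union $B$ of consecutive blocks. Applying $\la v|\cdot|v\ra$ shows that the marginals $\sigma'$ of a remainder containing $B$ satisfy $0.9\,\sigma'_X\otimes\sigma_Y\le\sigma'_{XY}\le1.1\,\sigma'_X\otimes\sigma_Y$. In particular $0.9\,\sigma_Y\le\sigma'_Y\le1.1\,\sigma_Y$. Since $[\frac9{11},\frac{11}9]\subset[\frac34,\frac54]$, we obtain two facts.
\begin{itemize}
\item[(R1)] Every remainder satisfies Eq.~(\ref{eq:mix}) for such $B$, with constants $\frac34$ and $\frac54$.
\item[(R2)] On the sites beyond the first block of the shorter one, the marginals of two remainders agree within factors $\frac34$ and $\frac54$. In particular they have the same supports there.
\end{itemize}

In this appendix and the next, $\psi$ denotes any remainder and $\sigma=|\psi\ra\la\psi|$. For $B$ as above, let $\alpha\in\mathcal H_X\otimes X'$ and $\beta\in Y'\otimes\mathcal H_Y$ be minimal purifications of $\sigma_X$ and $\sigma_Y$. There is a map $\Gamma:X'\otimes Y'\to\mathcal H_B$ with
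\begin{equation}\label{eq:fact}
\psi=\Gamma(\alpha\otimes\beta),\qquad\tfrac34\le\Gamma^\dagger\Gamma\le\tfrac54 .
\end{equation}
Indeed, in the Schmidt bases $\sigma_{XY}=(\sigma_X\otimes\sigma_Y)^{1/2}(\Gamma^\dagger\Gamma)^{\mathsf T}(\sigma_X\otimes\sigma_Y)^{1/2}$, so the bounds are (R1).

\subsection{Support projectors}

Group the blocks into consecutive units. Let $Q_{[j,i]}$ project onto the support of the marginal of $\psi$ on units $j,\dots,i$, and write $Q_k=Q_{[k,k]}$. Intervals are cut off at the end of the chain, and an empty interval gives the identity. The first lemma is the martingale argument for the gap of a parent Hamiltonian~\cite{fnw,nach,klp}, in the form we need.

\begin{lemma}\label{lem:gap}
For $j\le i$, \ $1-Q_{[j,i]}\le4\sum_{k=j}^i\big(1-Q_{[k,\min(k+1,i)]}\big)Q_{[k+2,i]}$.
\end{lemma}

\begin{proof}
The projectors $E_k=Q_{[k+1,i]}-Q_{[k,i]}$, $j\le k\le i$, are mutually orthogonal and sum to $1-Q_{[j,i]}$. For $k<i$ apply Eq.~(\ref{eq:fact}) with $B$ the unit $k+1$. Let $U$ be the support of $\alpha$ on unit $k$ and $X'$. Let $V$ be the support of $\beta$ on $Y'$ and units $k+2,\dots,i$. Tensor each with the full space of the other factors, so that their projectors commute. The ranges of $Q_{[k,k+1]}$, $Q_{[k+1,i]}$ and $Q_{[k,i]}$ are $\Gamma U$, $\Gamma V$ and $\Gamma(U\cap V)$.

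Take $u\in U$, and $v\in V$ with $\Gamma v$ in the range of $E_k$. Write $u=u_0+u_1$ with $u_0\in U\cap V$ and $u_1\perp V$. Then
\[
|\la\Gamma v|\Gamma u\ra|=|\la v|(\Gamma^\dagger\Gamma-1)|u_1\ra|\le\tfrac14\|v\|\|u\|\le\tfrac13\|\Gamma v\|\|\Gamma u\|,
\]
so $\|E_kQ_{[k,k+1]}\|\le\frac13$. Since $Q_{[k+2,i]}=E_{k+1}+E_k+Q_{[k,i]}$,
\[
E_k=E_k(1-Q_{[k,k+1]})Q_{[k+2,i]}+E_kQ_{[k,k+1]}(E_k+E_{k+1}).
\]
Fix a vector. Let $r_k$ be the norm of its image under $E_k$, and $p_k$ that under the $k$th projector in the lemma. We have shown $r_k\le p_k+\frac13(r_k^2+r_{k+1}^2)^{1/2}$ for $k<i$, and $r_i=p_i$. Thus $\|r\|_2\le\|p\|_2+\frac{\sqrt2}3\|r\|_2$, which gives $\|r\|_2\le2\|p\|_2$.
\end{proof}

A \emph{cell} is a union of at most three consecutive blocks. For a partition into cells $1,\dots,K$, taken as the units, define
\[
\Pi_k=(1-Q_k)\,Q_{[k+1,K]},\qquad G_k=(1-Q_k)\otimes\sigma_{>k}.
\]
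Then $0\le G_k\le\Pi_k$. For $k<k'$ we have $\Pi_k\le Q_{k'}$ and $\Pi_{k'}\le1-Q_{k'}$, so $\sum_k\Pi_k\le1$.

\begin{lemma}\label{lem:cells}
For every state $\rho$ there is a partition into cells with $1-\la\psi|\rho|\psi\ra\le C\sum_k\Tr\rho\,G_k$.
\end{lemma}

\begin{proof}
Take the $n$ blocks as units. For $k+2\le n$, apply Eq.~(\ref{eq:fact}) to block $k+2$. The range of $Q_{[k+2,n]}$ is $\Gamma(X'\otimes\beta)$. Also $|\beta\ra\la\beta|\le(\dim Y')\,1\otimes\sigma_Y$ and $\dim Y'\le q^{2\ell}$. Therefore
\[
Q_{[k+2,n]}\le\tfrac43\,\Gamma(1\otimes|\beta\ra\la\beta|)\Gamma^\dagger\le2q^{2\ell}\,1_B\otimes\sigma_{>k+2}.
\]
Lemma~\ref{lem:gap} now gives $1-\sigma\le8q^{2\ell}\sum_{k=1}^n(1-Q_{[k,k+2]})\otimes\sigma_{>k+2}$, where the terms with $k+2>n$ need no estimate. The terms in each residue class of $k$ modulo $3$ are operators $G$ of one partition into cells. Choose the class with the largest expectation.
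\end{proof}

From here on the units are cells. An operator $a$ on cell $k$ is an \emph{annihilator} if $\|a\|\le1$ and $aQ_k=0$. It kills $\psi$, and also every vector obtained from $\psi$ by acting on other cells.

\begin{lemma}\label{lem:ann}
Let $u$ be a multiple of a remainder on cells $k,\dots,K$, and let $v$ be any vector on these cells. There is an annihilator $a$ on cell $k$ with $\la u|a|v\ra\ge\frac12\|u\|\,\la v|G_k|v\ra^{1/2}$.
\end{lemma}

\begin{proof}
Let $M=(1-Q_k)\Tr_{>k}|v\ra\la u|$ and $a=M^\dagger/\|M\|_2$, with $a=0$ if $M=0$. Then $\la u|a|v\ra=\|M\|_2$. By (R2),
\[
\|M\|_2^2=\la v|(1-Q_k)\otimes\Tr_k(|u\ra\la u|)\,|v\ra\ge\tfrac34\|u\|^2\la v|G_k|v\ra.\qedhere
\]
\end{proof}

\subsection{Predicting an unmeasured cell}

The next lemma is a quantitative form of the purification of quantum trajectories~\cite{mk}, extended to inputs other than the target. Put $\gamma=(1-1/(4\Lambda^2))^{1/2}$, so that $\gamma\ge\frac12$ and $(1-\gamma)^{-1}\le C$.

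\begin{lemma}\label{lem:test}
Let $u$ be a remainder on cells $j,\dots,K$, with support projectors $Q^u$, and let $H^u_k=1-Q^u_{[k,k+1]}$. For every $L\ge1$ there is a unit vector $\omega$ on cell $j$, depending on the outcomes in cells $j+1,\dots,j+L$, with the following property. If those cells of any state $\rho$ are measured, and cell $j$ is then tested with $|\omega\ra\la\omega|$, the test fails with probability at most
\[
2\gamma^{2L}+C\sum_{k\ge j}\gamma^{k-j}\Tr\rho\,H^u_k .
\]
\end{lemma}

\begin{proof}
Let $m=\min(j+L,K)$, and let $V_i$ be the support of $u$ on cells $j,\dots,i$. Fix a unit vector $r_m\in V_m$. Going backwards, let $r_{i-1}\in V_{i-1}$ be the normalization of $\la x_i|r_i\ra$, or a fixed unit vector of $V_{i-1}$ if this vanishes. Set $\omega=r_j$.

Let $r,r'\in V_i$ be orthonormal, with $i>j$. Equation~(\ref{eq:fact}) for $u$ and cell $i$ gives $r=\Gamma(\alpha\otimes f)$ and $r'=\Gamma(\alpha\otimes f')$, with $\|f\|^2,\|f'\|^2\in[\frac45,\frac43]$. Let $\Gamma^+$ be the pseudoinverse. The operator $O=\Gamma(1\otimes|f\ra\la f'|)\Gamma^+/\|f'\|^2$ acts on cell $i$, has norm at most $2$, and maps $r'$ to $r$. Write $r_x=\la x|r\ra$ for an outcome $x$ of that cell. By Eq.~(\ref{eq:symbol}) and Cauchy-Schwarz,
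\[
1=\la r|O|r'\ra\le2\Lambda\int|\la r_x|r'_x\ra|\,\dd x\le2\Lambda\Big(\int_{r_x\ne0}\frac{|\la r_x|r'_x\ra|^2}{\|r_x\|^2}\,\dd x\Big)^{1/2}.
\]
So the components of $r'_x$ orthogonal to $r_x$ have total squared norm at most $\gamma^2$.

By linearity it suffices to treat $\rho=|v\ra\la v|$. Put $v_i=\la x_{i+1}\cdots x_m|v\ra$ and
\[
g_i^2=\int\big\|(Q^u_{[j,i]}-|r_i\ra\la r_i|)v_i\big\|^2\dd x_{i+1}\cdots\dd x_m,\qquad e_i=\|(1-Q^u_{[j,i]})v\|.
\]
Split $v_i$ along $r_i$, the rest of $V_i$, and $V_i^\perp$. These parts contribute at most $0$, $\gamma g_i$ and $e_i$ to $g_{i-1}$, so $g_{i-1}\le\gamma g_i+e_i$. Moreover $g_m\le1$, and $g_m=0$ if $m=K$. The failure probability is therefore
\[
g_j^2+e_j^2\le\Big(\gamma^L+2\sum_{i=j}^m\gamma^{i-j}e_i\Big)^2\le2\gamma^{2L}+\frac8{1-\gamma}\sum_{i=j}^m\gamma^{i-j}e_i^2 .
\]
Finally, $e_i^2\le4\sum_{k=j}^i\la v|H_k^u|v\ra$ by Lemma~\ref{lem:gap}.
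\end{proof}

\section{Proof of the Size-Independent Bound}\label{appB}

\subsection{Two facts about sequential measurements}

The first fact is a version of the Hellinger-process inequalities~\cite{js}.

\begin{lemma}\label{lem:hell}
Let $\mu,\nu$ be densities of a finite random sequence. Let $\hh_k$ be the squared Hellinger distance between the two conditional laws of the $k$th entry given the earlier ones, with $\hh_k=1$ where the earlier entries have $\mu$-density zero. Then $\EE_\nu\min(1,\sum_k\hh_k)\le4\HH(\mu,\nu)$.
\end{lemma}

\begin{proof}
Let $Z=\sqrt{\mu/\nu}$, $A=\sum_k\hh_k$ and $A'=\min(1,A)$. Then $\EE_\nu Z=1-\HH$ and $\EE_\nu(1-Z)^2\le2\HH$. Integrating out the entries from last to first, and using $(1-\hh)\e^{\hh}\le1$, gives $\EE_\nu Z\e^A\le1$. Hence $\EE_\nu ZA'\le\EE_\nu Z(\e^A-1)\le\HH$. By Cauchy-Schwarz, $\EE_\nu A'\le\HH+(2\HH\,\EE_\nu A')^{1/2}\le2\HH+\frac12\EE_\nu A'$.
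\end{proof}

For the second, consider a measurement procedure whose $k$th step acts only on cells $1,\dots,k$. Let $\mathcal F_k$ be the record before step $k$, and let $\la O\ra_k$ be the expectation in the state conditioned on $\mathcal F_k$. If $O$ acts on cells $k,\dots,K$ and $j\le k$, then $\EE[\la O\ra_k|\mathcal F_j]=\la O\ra_j$. Since $\sum_k\Pi_k\le1$, every stopping time $\tau$ satisfies
\begin{equation}\label{eq:tail}
\EE\sum_{k\ge\tau}\la G_k\ra_k\le\EE\sum_{k\ge\tau}\la\Pi_k\ra_k\le\Pr(\tau<\infty).
\end{equation}

\subsection{The case of large infidelity}

\begin{proposition}\label{prop:weak}
Let $\psi$ be a remainder and $\phi$ a pure state on the same sites. Let $\epsilon$ be their infidelity and $\delta$ the total variation distance of their outcomes. Then $\epsilon\le C\delta^{1/12}$.
\end{proposition}

\begin{proof}
Choose cells by Lemma~\ref{lem:cells}. Fix $0<t\le\frac12$ and put $s=t^{5/4}$.

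\emph{The hiding rule.} We visit the cells in order. At cell $k$ we compute a number $\eta_k$ from the record $y$ so far. With probability $\eta_k$ the cell is \emph{hidden}, meaning left untouched, and otherwise it is measured. The record contains the set $T$ of hidden cells and the outcomes of the others. If $j$ is hidden, the next $L_j$ cells form its \emph{window}, where $L_j$ is the least positive integer with $\gamma^{2L_j}\le\eta_j$. In a window we set $\eta_k=0$, and its outcomes determine a unit vector $\omega_j$ specified below.

For a record $y$ of the cells before $k$, let $\Psi_y$ and $\Phi_y$ be the unnormalized vectors left on the hidden cells and cells $k,\dots,K$ by the inputs $\psi$ and $\phi$. They include the square roots of the coin probabilities, so their squared norms are the densities of $y$. The integral $\int\dd y$ includes the sum over $T$. Let $\Omega_y$ be the tensor product of the $\omega_j$ whose windows are complete, and put
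\[
\psi_y=\la\Omega_y|\Psi_y\ra,\qquad\phi_y=\la\Omega_y|\Phi_y\ra .
\]
If either vector vanishes, the rule \emph{stops}: it sets $\eta=0$ from cell $k$ on. Otherwise let $\Delta_k$ be the trace-norm distance between their normalized marginals on cells $k,k+1$.

Inside a window set $z_k=0$ and $a_k=0$. Outside a window $\psi_y$ is a multiple of a remainder. We then set
\[
z_k=\la\phi_y|G_k|\phi_y\ra^{1/2}/\|\psi_y\|,
\]
and take $a_k$ from Lemma~\ref{lem:ann} with $u=\psi_y$ and $v=\phi_y$. If $k$ becomes hidden, $\omega_k$ is given by Lemma~\ref{lem:test} for this remainder and $L=L_k$. Define $\xi_k=\Lambda^{-1}\big(\hat a_k(x_k),\widehat{a_k^\dagger a_k}(x_k)\big)\in\mathbb C^2$. The rule also stops, before visiting cell $k$, if
\[
\text{(S1)}\ \ s^2\sum_{i\le k}z_i^2>t^2,\qquad
\text{(S2)}\ \ \sum_{i\le k}\Delta_i^2>1,\qquad\text{or}\qquad
\text{(S3)}\ \ \Big\|\sum_{i<k,\,i\notin T}\eta_i\xi_i\Big\|+\sum_{i<k,\,i\in T}\eta_i>1 .
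\]
If it has not stopped, it sets $\eta_k=sz_k$. Thus $\sum_k\eta_k^2\le t^2$ for every record. The same rule is used for both inputs.

For the analysis, test each hidden cell against $\omega_j$ as soon as its window is complete. The rule ignores the results, so the tests do not change the law of $y$. Let $\mu$ and $\nu$ be the laws of the record extended by these results, for inputs $\psi$ and $\phi$. The notation $\la\cdot\ra_k$ refers to input $\phi$ and the extended record. While no test has failed, the unnormalized conditional states are $\psi_y$ and $\phi_y$. Let $\tau$ be the first cell before which the rule has stopped or a test has failed, with $\tau=\infty$ if there is none.

\emph{Step 1: tests rarely fail.} The first failure belongs to a hidden cell $j<\tau$. For input $\psi$ all the expectations in Lemma~\ref{lem:test} vanish, so $\mu(\text{failure})\le2\EE_\mu\sum_j\eta_j^2\le2t^2$.

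For input $\phi$, the term $k=j$ in that lemma is at most $\Delta_j$. For $k>j$, (R2) gives $H^u_k=1-Q_{[k,k+1]}$, which kills every conditional state of $\psi$ at step $k$. Thus $\la H_k^u\ra_k\le\Delta_k$ if $k<\tau$, and $\la H_k^u\ra_k\le1$ always. Using $\la H_k^u\ra_j=\EE_\nu[\la H_k^u\ra_k|\mathcal F_j]$,
\begin{equation}\label{eq:fail}
\nu(\text{failure})\le2t^2+C\,\EE_\nu\sum_{j<\tau}\eta_j\Big[\sum_{j\le k<\tau}\gamma^{k-j}\Delta_k+\sum_{k\ge\tau}\gamma^{k-j}\Big]\le Ct .
\end{equation}
Here the first double sum is at most $t/(1-\gamma)$ by Young's inequality, (S1) and (S2), and the second is at most $t/(1-\gamma)^2$.

The record $y$ can also be generated by measuring every cell and then masking outcomes. Its two laws are therefore within distance $\delta$. Consequently $\mu$ and $\nu$ are within total variation distance $\delta+Ct$.

\emph{Step 2: the rule rarely stops.} We bound each cause of stopping on the event that no test has failed so far. A bound under $\mu$ transfers to $\nu$ at the cost $\delta+Ct$.

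The events $\psi_y=0$ and $\phi_y=0$ are null for $\mu$ and $\nu$ respectively.

For (S1), the $\mu$-expectation of the sum of the $z_k^2$ computed before any failure is at most $\sum_k\int\la\phi_y|G_k|\phi_y\ra\dd y\le\sum_k\la\phi|G_k|\phi\ra\le1$. So this cause has $\mu$-probability at most $s^2/t^2=\sqrt t$.

For (S3), the vector sum is a martingale under $\mu$, because $a_i$ kills the conditional state. Its second moment is at most $2t^2$, and the other sum has mean at most $t^2$. By the Doob and Markov inequalities this cause has $\mu$-probability at most $10t^2$.

For (S2), let $O$ act on cells $k,k+1$, with $\|O\|\le1$. Consider the statistic that equals $\hat O(x_k,x_{k+1})/[(1-\eta_k)(1-\eta_{k+1})]$ if both cells are measured, and zero otherwise. It is bounded by $4\Lambda$, and for either input its conditional mean is the conditional expectation of $O$. Hence $\Delta_k^2$ is at most $C$ times the squared Hellinger distance between the conditional laws of the next two steps (one step if $k=K$). Apply Lemma~\ref{lem:hell} to both ways of grouping the steps in consecutive pairs. This cause then has $\nu$-probability at most $C\HH(\mu,\nu)\le C(\delta+t)$.

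Together with Eq.~(\ref{eq:fail}), these bounds give
\begin{equation}\label{eq:stop}
\nu(\tau<\infty)\le C(\delta+\sqrt t).
\end{equation}

\emph{Step 3: an overlap that is large.} Without the tests, consider
\[
J=\int\la\Psi_y|\sum_{j\in T}a_j|\Phi_y\ra\,\dd y=\sum_k\int\eta_k\la\Psi_y|a_k|\Phi_y\ra\,\dd y .
\]
The first integral runs over complete records, and the $k$th term on the right over records of the cells before $k$. They agree because the steps after $k$ form an isometry that does not act on cell $k$.

When $\eta_k>0$, all earlier windows are complete, and we can write $\Phi_y=\Omega_y\otimes\phi_y+\Phi_y^\perp$. Since $\la\Psi_y|a_k=\la\Psi_y|a_k\Pi_k$,
\begin{equation}\label{eq:split}
\la\Psi_y|a_k|\Phi_y\ra=\la\psi_y|a_k|\phi_y\ra+\la\Psi_y|a_k\Pi_k|\Phi^\perp_y\ra .
\end{equation}
The vector $\Phi_y^\perp$ is the part on which an earlier test would fail. Equation~(\ref{eq:tail}), applied to the time of the first failure, gives $\sum_k\int_{\eta_k>0}\|\Pi_k\Phi_y^\perp\|^2\dd y\le Ct$. Also $\sum_k\int\eta_k^2\|\Psi_y\|^2\dd y\le t^2$. By Cauchy-Schwarz, the last term of Eq.~(\ref{eq:split}) contributes at most $Ct^{3/2}$ to $|J|$.

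By Lemma~\ref{lem:ann}, the first term contributes at least $\frac s2\EE_\nu\sum_k\la G_k\ra_k$, where the sum is over cells $k<\tau$ outside windows. The unrestricted sum has expectation at least $\epsilon/C$ by Lemma~\ref{lem:cells}. The cells $k\ge\tau$ account for at most $C(\delta+\sqrt t)$, by Eqs.~(\ref{eq:tail}) and (\ref{eq:stop}). For the windows, $1\le r\le L_j$ implies $\eta_j\le\min(t,\gamma^{2(r-1)})\le\sqrt t\,\gamma^{r-1}$. They therefore account for at most
\[
\EE_\nu\sum_j\eta_j\sum_{r=1}^{L_j}\la G_{j+r}\ra_j\le\sqrt t\sum_{r\ge1}\gamma^{r-1}\sum_j\la\phi|G_{j+r}|\phi\ra\le C\sqrt t .
\]
Altogether,
\begin{equation}\label{eq:Jlow}
\epsilon\le C\big[\delta+\sqrt t+(|J|+t^{3/2})/s\big].
\end{equation}

\emph{Step 4: the overlap is small if $\delta$ is small.} For complex $w$ with $|w|=1/(6\Lambda)$ and a complete record, set $\Phi_y(w)=\prod_{j\in T}(1+wa_j)\Phi_y$. We have
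\[
(1+wa_j)^\dagger(1+wa_j)=\int(1+o_j)\,|x_j\ra\la x_j|\,\dd x_j,\qquad o_j=2\,\mathrm{Re}\,[w\hat a_j(x_j)]+|w|^2\,\widehat{a_j^\dagger a_j}(x_j).
\]
Here $|o_j|\le\frac12$, and $o_j$ is the value at $\xi_j$ of a fixed real-linear functional of norm at most $\frac12$. It follows that
\[
\int\|\Phi_y(w)\|^2\dd y=\int W(x)\,|\la x|\phi\ra|^2\dd x,\qquad W(x)=\EE\prod_{j\in T}(1+o_j),
\]
where $\EE$ averages over the coins when the rule is run on the fixed string $x$.

For fixed $x$, both $\eta_k$ and $o_k$ are determined before the $k$th coin is tossed. So $\prod_k(1+\bm1_{k\in T}\,o_k)/(1+\eta_ko_k)$ has mean one. The left side of (S3) grows by at most $\sqrt2\,t$ per step and is frozen once it exceeds $1$, so its final value is at most $2$. Hence $\sum_k\eta_ko_k\le1$ and $\prod_k(1+\eta_ko_k)\le\e$. We conclude that $0\le W\le\e$.

The same identity holds for $\psi$, and $a_j\Psi_y=0$ gives $\int W|\la x|\psi\ra|^2\dd x=1$. Therefore $\int\|\Phi_y(w)\|^2\dd y\le1+\e\delta$. The rule does not depend on $w$, so $\Phi_y(w)$ is a polynomial in $w$. Averaging over the phase of $w$ and keeping the terms of degree zero and one yields
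\[
1+|w|^2\int\Big\|\sum_{j\in T}a_j\Phi_y\Big\|^2\dd y\le1+\e\delta .
\]
Thus $|J|\le C\sqrt\delta$, and Eq.~(\ref{eq:Jlow}) becomes $\epsilon\le C(\delta+t^{1/4}+t^{-5/4}\sqrt\delta)$. Take $t=\delta^{1/3}/2$, or let $t\to0$ if $\delta=0$.
\end{proof}

\subsection{Back to general infidelity}

We now prove Theorem~\ref{thm:main}(a). Choose cells by Lemma~\ref{lem:cells} and measure all of them in order, hiding none. Expectations refer to input $\phi$, and $\hh_k$ is as in Lemma~\ref{lem:hell}, with $\hh_{K+1}=0$. For $1\le k\le K+1$ let $\psi_k,\phi_k$ be the normalized conditional states before step $k$. Put $\epsilon_k=1-|\la\psi_k|\phi_k\ra|^2$, with $\epsilon_k=1$ if the outcomes so far have density zero under $\psi$. Thus $\epsilon_1=\epsilon$ and $\epsilon_{K+1}\in\{0,1\}$. The conditional fidelity was used as a telescoping potential in Ref.~\cite{gho}; here we use its quadratic variation.

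Fix $0<\epsilon_*\le\frac12$. Let $\tau$ be the first $k\le K+1$ with $\epsilon_k>\epsilon_*$ or $\sum_{i\le k}\hh_i>1$, and $\tau=\infty$ if there is none. The second cause has probability at most $4\HH$. To bound the first, apply Lemma~\ref{lem:hell} to the sequence with two entries, the outcomes before $\tau$ and the remaining outcomes. If $\epsilon_\tau>\epsilon_*$, Proposition~\ref{prop:weak} shows that the conditional laws of the second entry have squared Hellinger distance at least $\epsilon_*^{24}/C$. When $\psi_\tau$ is undefined, this holds by the convention in the lemma. Hence
\begin{equation}\label{eq:tau}
\Pr(\tau<\infty)\le C\epsilon_*^{-24}\HH,\qquad\EE\sum_{k<\tau}\hh_k\le4\HH .
\end{equation}

Let $k<\tau$ and $k\le K$, and write $\EE_k=\EE[\,\cdot\,|\mathcal F_k]$. Decompose $\phi_k=m\psi_k+\chi$ with $\chi\perp\psi_k$, so that $\|\chi\|^2=\epsilon_k$ and $|m|^2\ge\frac12$. Take $a$ from Lemma~\ref{lem:ann} for $\psi_k$ and $\phi_k$. Since $a\psi_k=0$,
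\begin{equation}\label{eq:lin}
\la\phi_k|a|\phi_k\ra=\bar m\la\psi_k|a|\phi_k\ra+\la\chi|a|\chi\ra .
\end{equation}
The left side is the difference between the means of $\hat a$ for $\phi_k$ and $\psi_k$, so its modulus is at most $C\sqrt{\hh_k}$.

For an outcome $x$ of cell $k$, the squared distance from $\la x|\phi_k\ra$ to the span of $\la x|\psi_k\ra$ is $\|\la x|\phi_k\ra\|^2\epsilon_{k+1}$. Therefore
\[
g(x)=\|\la x|\chi\ra\|^2-\|\la x|\phi_k\ra\|^2\epsilon_{k+1}\ge0,\qquad d_k:=\int g\,\dd x=\epsilon_k-\EE_k\epsilon_{k+1}\ge0 .
\]
In terms of $g$,
\[
\la\chi|a|\chi\ra=\int\hat a\,g\,\dd x+\EE_k[\hat a\,(\epsilon_{k+1}-\epsilon_k)]+\epsilon_k\la\phi_k|a|\phi_k\ra .
\]
Each of the first two terms has modulus at most $\Lambda\,\EE_k|\epsilon_{k+1}-\epsilon_k|$. Equation~(\ref{eq:lin}) and Lemma~\ref{lem:ann} now give
\begin{equation}\label{eq:step}
\la G_k\ra_k\le C\hh_k+C\,\EE_k(\epsilon_{k+1}-\epsilon_k)^2 .
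\end{equation}

We sum over $k<\tau$, $k\le K$, using $\EE_k(\epsilon_{k+1}-\epsilon_k)^2=\EE_k\epsilon_{k+1}^2-\epsilon_k^2+2\epsilon_kd_k$. In this range $\epsilon_k\le\epsilon_*$, and telescoping gives $\EE\sum d_k\le\epsilon$. If $\tau=\infty$ then $\epsilon_{K+1}=0$. Thus
\[
\EE\sum_{k<\tau,\,k\le K}(\epsilon_{k+1}-\epsilon_k)^2\le\Pr(\tau<\infty)+2\epsilon_*\epsilon .
\]
Combining this with Lemma~\ref{lem:cells} and Eqs.~(\ref{eq:tail}), (\ref{eq:tau}) and (\ref{eq:step}),
\[
\epsilon\le C\,\EE\sum_k\la G_k\ra_k\le C_0\big(\epsilon_*^{-24}\HH+\epsilon_*\epsilon\big),
\]
where $C_0$ is a constant of the same kind as $C$ and does not depend on $\epsilon_*$. The choice $\epsilon_*=1/(2C_0)$ gives $\epsilon\le C\HH$, which proves (a).

\subsection{Mixed models}

For a mixed input $\tilde\rho$, choose cells by Lemma~\ref{lem:cells} and again measure them in order. Let $\tau$ be the first $k$ with $\sum_{i\le k}\hh_i>1$. The operator $1-Q_k$ has conditional mean zero for input $\psi$, so Eq.~(\ref{eq:symbol}) gives $\la G_k\ra_k\le\la1-Q_k\ra_k\le C\sqrt{\hh_k}$. By Eq.~(\ref{eq:tail}), Cauchy-Schwarz and Lemma~\ref{lem:hell},
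\[
\epsilon\le C\,\EE\sum_{k<\tau}\sqrt{\hh_k}+C\Pr(\tau<\infty)\le C\sqrt{N\HH}.
\]
This proves (b) and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Counting the Replicas}\label{appC}

We prove Theorem~\ref{thm:mle} by the bracketing argument for likelihood ratios~\cite{ws}. Brackets of uniform width would have to be exponentially narrow, at the cost of another factor $N$. We avoid this with a Gaussian average over the tensors.

Put $h=b^{-\ell}\epsilon_0/2$, and call $\phi\in\mathcal M_D$ bad if its infidelity exceeds $\epsilon_0$. By Theorem~\ref{thm:main}(a), a bad state has $\int|\la x|\phi\ra||\la x|\psi\ra|\dd x\le1-h$.

Padding the canonical form with zeros, write each state in $\mathcal M_D$ as $\phi_A$, with fixed unit boundary vectors and matrices $A_i:\mathbb C^D\to\mathbb C^q\otimes\mathbb C^D$ of operator norm at most one. The parameter $A$ lies in the Euclidean ball of radius $\sqrt{ND}$ in $\mathbb C^d$, where $d=NqD^2$. Let $\theta=h/(10\sqrt{NqD})$. The parameters of bad states contain a $\theta$-net of size at most
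\[
(1+2\sqrt{ND}/\theta)^{2d}\le(41NqDb^\ell/\epsilon_0)^{2d}.
\]

Let $Z$ be a standard complex Gaussian vector in $\mathbb C^d$. Expansion in monomials and Cauchy-Schwarz give Bargmann's inequality $|f(z)|^2\le\e^{\|z\|^2}\EE|f(Z)|^2$ for every holomorphic polynomial $f$. For a net point $A$, apply it to $f(z)=\la x|\phi_{A+\theta z}-\phi_A\ra$. Every $A'$ within distance $\theta$ of $A$ then satisfies
\[
|\la x|\phi_{A'}\ra|\le|\la x|\phi_A\ra|+R(x),\qquad R(x)^2=\e\,\EE|\la x|\phi_{A+\theta Z}-\phi_A\ra|^2 .
\]
The sites are perturbed independently, so $\EE\phi_{A+\theta Z}=\phi_A$. Also $\EE(A_i+\theta Z_i)^\dagger(A_i+\theta Z_i)\le1+\theta^2qD$. Hence
\[
\int R^2\dd x=\e\big(\EE\|\phi_{A+\theta Z}\|^2-1\big)\le\e\big[(1+\theta^2qD)^N-1\big]\le h^2/16 .
\]
It follows that $F(x)=(|\la x|\phi_A\ra|+R(x))/|\la x|\psi\ra|$ has mean at most $1-3h/4$ under $\PP[\sigma]$.

If some $A'$ within distance $\theta$ of $A$ has $\mathcal L(\phi_{A'})\le\mathcal L(\psi)+h/2$, then $\prod_{x\in\mathcal V}F(x)\ge\e^{-|\mathcal V|h/4}$. By Markov's inequality this has probability at most $\e^{-|\mathcal V|h/2}$. For the stated $|\mathcal V|$, the union bound over the net is at most $p$.\qed

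\end{document}
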